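# SPLICE: Trading Log Length for Sample Size in Confounded Bilinear MDPs with Feature Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning often relies on separate logs, each recorded under a hidden confounder that affects both the dynamics and the behavior policy. We ask how many logs of length $L$ are needed to plan $H$ steps ahead. We study bilinear MDPs with $d$ known features, of which an unknown set of $k$ are causal parents. The confounder is constant within a log and otherwise arbitrary. The behavior policy may be adaptive, but it must cover the relevant features at level $\kappa$ in each window of $\tau$ steps.

For $\kappa L\gtrsim \tau\,(H\log(e\tau/\kappa)+\log(1/\varepsilon))$, our algorithm, **S**igned **PL**ann**I**ng from **C**onfounded **E**pisodes (SPLICE), finds an $\varepsilon$-optimal policy in any finite class $\Pi$, with probability $1-\delta$, from
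$$
\exp\Big(O\Big(\frac{H^2\log^2(ek)}{\kappa L}\Big)\Big)\cdot O\Big(\frac{k\log d+\log(|\Pi|/\delta)}{\varepsilon^2}\Big)
$$
logs. It needs no proxies, instruments or separation between environments. In the same range, for small $\varepsilon$, $k\ge5$ and $\kappa\le1/(8k)$, order $\exp(\Omega(H^2/(\kappa L)))/\varepsilon^2$ logs are necessary for a class of two history-dependent policies. When $\kappa L$ is a small fraction of $H$, no number of logs suffices in the worst case. For fixed $k$, this determines the exponent of the trade-off up to a constant factor.

## 1 Introduction

Offline model-based reinforcement learning (RL) fits a world model to recorded data and then plans in it. The records usually come from many patients, robots or sites. Each has unrecorded traits that shape its dynamics, and whoever chose the actions may have known those traits. A model can then predict the pooled data well and still rank policies wrongly, which is one form of objective mismatch [4].

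Lin et al. [1] describe this situation by a bilinear MDP whose core matrix $M(u)$ depends on a time-invariant confounder $u$ and has an invariant sparse graph. Their method, BECAUSE, estimates a core matrix on each batch of data and then averages with weights. Their guarantee concerns a single ground-truth core matrix, so it leaves open the question behind this design: *how much data from each hidden environment is needed before averaging over environments gives the right plan?*

The known answers rely on learning or recognizing each environment from its own log. One can fit a separate model to each log, with error bounds that decay polynomially in its length. One can also cluster the logs, if the environments form a finite, well-separated family [3]. Neither approach explains how far more logs can compensate for shorter ones.

We determine this trade-off under feature coverage. For fixed sparsity $k\ge5$, fixed window length and small constant accuracy, and leaving aside the factor $k\log d+\log|\Pi|$, the worst case has three regimes.

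| Log length $L$ | Number of logs needed |
|---|---|
| $\kappa L\le cH$ | no number suffices |
| $CH\log(1/\kappa)\le\kappa L\le H^2$ | $\exp(\Theta(H^2/(\kappa L)))$ |
| $\kappa L\ge\max\{H^2,\ CH\log(1/\kappa)\}$ | bounded independently of $H$ and $\kappa$ |

Here $\kappa\le1/(8k)$, and policies may depend on the history, as is natural when $u$ is hidden. The middle regime comes from function approximation and does not occur in tabular models (Remark 2).

Our contributions are as follows.

- We give an algorithm that turns each log into a *signed* world model. Its guarantee does not depend on the number of confounder values, and the required log length does not depend on the ambient dimension $d$ (Theorem 1).
- We prove a lower bound with the same exponent up to a factor $O(\log^2(ek))$, and we prove non-identifiability for short logs (Theorem 2). These results apply to every model-learning objective.
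- We show that the scale $H^2/\kappa$ already appears with three states, three features and two constant policies (Theorem 3).

## 2 Problem Formulation

### 2.1 Preliminary: Confounded Bilinear MDP

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces. Their sizes do not enter our bounds. We write $x=(s,a)$, and logarithms are natural.

**Definition 1 (Confounded bilinear MDP [1, 2]).** A hidden confounder $u$ is drawn from a distribution $\nu$ on an arbitrary measurable space. Given $u$, the transition kernel is
$$
T_u(s'\mid x)=\phi(x)^\top M(u)\,\mu(s').
$$
The map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is known, while $\nu$, $M$ and $\mu$ are unknown.

At deployment, a fresh $u\sim\nu$ is drawn and a policy $\pi$ runs for $H$ steps from a fixed state $s_1$. The policy sees the history but not $u$. It receives a known return $R(s_1,a_1,\dots,s_{H+1})\in[0,1]$, such as the indicator of reaching a goal. Let $V_u(\pi)$ be its expected return given $u$, and let $V(\pi)=\mathbb E_uV_u(\pi)$. For a finite class $\Pi$, the regret of a policy $\widehat\pi$ is $\max_{\pi\in\Pi}V(\pi)-V(\widehat\pi)$.

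### 2.2 Confounded Offline Logs

**Definition 2 (Logs).** The learner observes $n$ i.i.d. logs. Each begins with an unrecorded draw $u\sim\nu$. For $t=1,\dots,L$, an unknown behavior rule draws $x_t$ given $u$ and the earlier transitions, and then $s_t'\sim T_u(\cdot\mid x_t)$. The log is $(x_t,s_t')_{t\le L}$.

A log may be one trajectory or a batch of rollouts with resets. The variable $u$ may contain both the policy confounder and the environment confounder of [1].

For $S\subseteq[d]$, let $\phi_S$ denote the coordinates of $\phi$ in $S$. We normalize so that $\|\phi_S(x)\|_2\le1$ whenever $|S|\le2k$.

**Assumption 1 (Invariant parents).** There is an unknown set $S^*\subseteq[d]$ of size $k$ that indexes all nonzero rows of $M(u)$, for every $u$.

**Assumption 2 (Feature coverage).** Let $\tau$ divide $L$, and cut the log into consecutive windows of $\tau$ transitions. For every $u$, every window, and every $S\supseteq S^*$ with $|S|\le2k$, the Gram matrix $\Sigma=\tau^{-1}\sum_{t\in\text{window}}\phi_S(x_t)\phi_S(x_t)^\top$ satisfies
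$$
\mathbb E[\Sigma\mid u,\text{ earlier windows}]\succeq\kappa I .
$$

**Remark 1.** Assumption 2 is a conditional sparse-eigenvalue condition, in the spirit of sparse offline RL [5]. It allows the target policy to use actions that are never logged. Taking traces gives $\kappa\le1/k$. We assume that $k$, $\kappa$ and $\tau$ are known.

## 3 Proposed Method: SPLICE

Section 3.1 builds a one-step model from part of a log. Section 3.2 composes $H$ such models, and Section 3.3 handles the unknown graph. The parameters are
$$
N=\frac{\kappa L}{\tau},\qquad p=2+\log(2k),\qquad \alpha=\frac{8pH}{N},\qquad \eta=\frac\alpha\tau,\qquad \rho_\ell=2^{-\ell}\sqrt{\kappa\eta}.
$$

### 3.1 Learning a Signed One-Step Model

Fix a set $S$ with $m=|S|\le2k$, and write $\psi=\phi_S$. We estimate $T_u(\cdot\mid x)$ by a weighted sum of logged next states. If $S\supseteq S^*$, two properties make such a sum unbiased: the weights reproduce $\psi(x)$ from the logged features, and each weight is fixed before its own next state is seen. Least squares lacks the second property, because later features depend on earlier outcomes.

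We therefore assign weights sequentially, as in [6, 7]. A matrix $D$ records the part $D\psi(x)$ of the target feature that has not yet been reproduced.

> **Algorithm 1 (One stage).** Start with $D=I_m$ and round number $\ell=0$.
>
> 1. While $\|D\|_F>\rho_\ell$, read the next window, with Gram matrix $\Sigma$, and do the following.
>    - If $\ell=0$, set $\gamma=\min\{1,\ \alpha/\min(1,\|D\|_F)\}$. Otherwise set $\gamma=1$.
>    - Give each transition $t$ of the window the weight $w_t(x)=\frac\gamma\tau\,\psi(x_t)^\top D\,\psi(x)$.
>    - Replace $D$ by $(I-\gamma\Sigma)D$.
> 2. Toss an independent fair coin. On tails, replace $D$ by $2D$, increase $\ell$ by one, and return to line 1. On heads, set $D=0$ and stop.
>
> Output the signed kernel $\widehat T(s'\mid x)=\sum_t w_t(x)\mathbf 1\{s_t'=s'\}$.

The coin is a randomized truncation [8], and it removes the residual exactly in expectation. This matters for short logs, where a residual bias would be multiplied by an exponentially large factor. The step size grows as the residual shrinks, which keeps each stage short.

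### 3.2 Planning in the Signed World Model

We run $H$ stages one after another on the same log. The **first** stage gives the model $\widehat T_H$ for the **last** planning step, the second gives $\widehat T_{H-1}$, and so on. For a history $v$ ending in state $s$, define
$$
\widehat V_{H+1}=R,\qquad
\widehat V_h(v)=\sum_a\pi(a\mid v)\sum_{s'}\widehat T_h(s'\mid s,a)\,\widehat V_{h+1}(v,a,s'). \tag{1}
$$
The log contributes $Z_S(\pi)=\widehat V_1(s_1)$ if all $H$ stages finish within it, and $Z_S(\pi)=0$ otherwise. The kernels $\widehat T_h$ depend on neither the policy nor the return.

### 3.3 Pessimism over Causal Graphs

Split the logs into $B=\big\lceil8\log\big(\binom dk|\Pi|/\delta\big)\big\rceil$ groups of size $\lfloor n/B\rfloor$. Let $\overline Z_S(\pi)$ be a median of the group averages of $Z_S(\pi)$. SPLICE computes
$$
\widehat V(\pi)=\max_{|S|=k}\ \min_{|S'|=k}\ \overline Z_{S\cup S'}(\pi),\qquad \widehat\pi\in\arg\max_{\pi\in\Pi}\widehat V(\pi). \tag{2}
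$$
Each proposed parent set is scored by its least favorable enlargement. The graph is never recovered, so no lower bound on edge strengths is needed.

### 3.4 Theoretical Analysis of SPLICE

**Theorem 1 (Performance guarantee).** Suppose that Assumptions 1 and 2 hold and that $N\ge2000H\log(e\tau/\kappa)$. Let $\Pi$ be any finite class of possibly history-dependent policies, let $\delta\in(0,1/2]$, and let $n\ge B$. Put
$$
\Gamma=\frac{2100\,p^2H^2}{\kappa L},\qquad \varepsilon_0=\sqrt{\frac{8B\,e^{\Gamma}}{n}}+2e^{-N/400}.
$$
With probability at least $1-\delta$, we have $|\widehat V(\pi)-V(\pi)|\le\varepsilon_0$ for all $\pi\in\Pi$. On this event, $\widehat\pi$ has regret at most $2\varepsilon_0$.

The proof is in Appendix B. We have not optimized constants. If in addition $\kappa L\gtrsim p^2H^2$, then $Z_S(\pi)$ has bounded variance for $S\supseteq S^*$. Each confounded log is then worth a constant fraction of one on-policy rollout, apart from an exponentially small bias.

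## 4 Hardness Results

We now ask whether a different method could avoid the factor $e^\Gamma$, and whether it could work with much shorter logs. In both theorems below the graph is known, every log is a single trajectory, and the algorithm may output a policy outside $\Pi$. A *hard pair* means two instances that satisfy Assumptions 1 and 2 and share $\phi$, $R$ and $\Pi$.

**Theorem 2 (Lower bounds).** Let $H\ge2$, $d=k\ge5$ and $\kappa\le1/(8k)$, and fix $n$, $\tau$ and $L$. For each quantity below there is a hard pair, with $O(H)$ states and two history-dependent policies, with the following property. Every algorithm, on one of the two instances, has at least that much regret with probability at least $1/3$.

(a) $\displaystyle\frac1{20}\min\Big\{1,\ \frac{e^{r/4}}{\sqrt n}\Big\}$, where $\displaystyle r=\Big\lfloor\min\Big\{\frac H{128},\ \frac{H^2}{2^{20}\kappa L}\Big\}\Big\rfloor$.

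(b) $\displaystyle\frac18\max\Big\{1-\frac{1024\,\kappa L}{H},\ e^{-10N}\Big\}$. Here the two instances generate identically distributed logs.

Let $\varepsilon<1/20$, and suppose that $N\ge2000H\log(e\tau/\kappa)+400\log(8/\varepsilon)$. By Theorem 1, $128Be^\Gamma/\varepsilon^2$ logs suffice for regret $\varepsilon$. By part (a), order $\exp(\Omega(H^2/(\kappa L)))/\varepsilon^2$ logs are necessary. Part (b) gives regret $1/16$ for every $n$ when $\kappa L\le H/2048$. It also shows that an error term of the form $e^{-\Theta(N)}$ cannot be removed.

The scale $H^2/\kappa$ does not rely on policies with memory.

**Theorem 3 (Constant policies).** Let $d=k=3$, $\kappa\le1/27$ and $\kappa L\ge H$. Suppose that $r=\big\lfloor\frac1{18}(H^2/(\kappa L))^{1/3}\big\rfloor\ge1$. There is a hard pair with three states, a scalar confounder and two constant policies such that the following holds. If $n\le\frac23e^{r/2}$, then every algorithm, on one of the two instances, has regret at least $1/8$ with probability at least $1/3$.

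Both proofs are in Appendix C. In Theorems 2(a) and 3, the target action's kernel is a signed combination of logged kernels. A rare event of probability $\lambda$ occurs about $H\lambda$ times at deployment. In a log it is hidden in noise and supplies only about $\kappa L\lambda^2$ units of information. The two quantities balance at $\lambda\asymp H/(\kappa L)$, where both have order $H^2/(\kappa L)$.

**Remark 2 (Tabular models).** Suppose that $\phi$ is one-hot and $k=d$. Then one can replay the log as in [11]. To simulate a step from $x$, wait for the next window containing $x$, use its first transition from $x$, and discard the rest of that window. Each window succeeds with conditional probability at least $\kappa$. As in Step 3 of Appendix B.2, fewer than $H$ windows succeed with probability at most $2^He^{-N/2}$. The simulated return lies in $[0,1]$ and has bias at most this probability, so no factor $e^\Gamma$ appears.

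## 5 Related Works

**Confounded Offline RL.** Most guarantees use proxies [12], instruments [13] or a bound on the strength of confounding [14]. The closest result to ours is that of Kausik et al. [3], who also keep the confounder fixed along a trajectory. They cluster trajectories, assuming finitely many separated tabular environments and mixing behavior chains. We allow a continuum of environments, adaptive behavior and an unknown sparse representation. The model with a confounder-dependent core matrix is due to Lin et al. [1].

**Latent MDPs.** When the data and the task have the same horizon, learning a latent MDP can require exponentially many episodes [15]. Chen et al. [16] find a horizon threshold for separated latent MDPs, and Jajoo [17] proves exponential hardness of off-policy evaluation in POMDPs under history-dependent logging. We treat the log length and the planning horizon as separate parameters. To our knowledge, the exponent $H^2/(\kappa L)$ is new.

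**Panel Data with Feedback.** Average random coefficients are generally not point-identified from short panels with feedback [18, 19]. Lee [19] relates identification to unbiased estimation within one individual. For discrete regressors, bounds on average effects can shrink exponentially with the panel length [20]. Our target composes the individual dynamics $H$ times, and our focus is the cost of that composition.

**Origins of the Techniques.** Sequential weights with a contracting residual come from Deshpande et al. [6] and reverse experience replay [7]. Combining pairwise estimators over a union of models, as in (2), follows [9, 10]. We also use randomized truncation [8], barycentric spanners [21] and martingale inequalities in smooth spaces [24]. The lower bounds use secret sharing from linear codes [22] and moment matching [23].

## 6 Conclusion

Under feature coverage, more logs can compensate for shorter logs in confounded bilinear MDPs, at a worst-case cost exponential in $H^2/(\kappa L)$.

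Several limitations remain. The upper and lower exponents differ by a factor $O(\log^2(ek))$. The sufficient and necessary log lengths differ by a factor $O(\tau\log(e\tau/\kappa))$. For Markov policies, we only place the exponent between the powers $1/3$ and $1$ of $H^2/(\kappa L)$. Assumption 2 is stronger than coverage of a single policy. Finally, SPLICE enumerates policies, histories and pairs of parent sets, so our guarantee is statistical and not computational.

## Appendix A. Auxiliary Lemmas

We write $T_uf(x)=\sum_{s'}T_u(s'\mid x)f(s')$, and similarly for $\widehat T$. For a random variable $Y$, $\|Y\|_p$ is its $L_p$ norm.

**Lemma 1 (Martingale moments).** Let $p\ge2$, and let $(X_i,\mathcal F_i)$ be a martingale with $X_0$ constant. Suppose that $\sigma_i\ge0$ is $\mathcal F_{i-1}$-measurable, that $\mathbb E[|X_i-X_{i-1}|^p\mid\mathcal F_{i-1}]\le\sigma_i^p$, and that $\sum_i\sigma_i^2\le W$ almost surely for a constant $W$. Then for all $i$,
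$$
\mathbb E|X_i|^p\le\big(X_0^2+(p-1)W\big)^{p/2}.
$$

*Proof.* Let $Y\in L_p$ have mean zero. For $a\in\mathbb R$ and $c>0$, put $F(y)=\mathbb E((a+yY)^2+c)^{p/2}$. Then $F'(0)=0$, and Hölder's inequality gives
$$
F''\le p(p-1)\,\mathbb E\big[((a+yY)^2+c)^{p/2-1}Y^2\big]\le p(p-1)F^{1-2/p}\|Y\|_p^2 .
$$
Hence $(F^{2/p})''\le\frac2pF^{2/p-1}F''\le2(p-1)\|Y\|_p^2$. Integrating twice gives
$$
F(1)^{2/p}\le a^2+c+(p-1)\|Y\|_p^2,
$$
and this extends to $c=0$ by continuity. Apply it conditionally on $\mathcal F_{i-1}$, with $c=c_i=(p-1)(W-\sum_{j\le i}\sigma_j^2)$. It shows that $(X_i^2+c_i)^{p/2}$ is a supermartingale, which proves the claim. ∎

**Lemma 2 (Domination).** Let $S\supseteq S^*$ have size $m\le2k$. There are state-action pairs $x^{(1)},\dots,x^{(m)}$ such that $T_u(\cdot\mid x)\le\sum_iT_u(\cdot\mid x^{(i)})$ for all $x$ and $u$.

*Proof.* By Assumption 2, the vectors $\phi_S(x)$ span $\mathbb R^m$. Choose $m$ of them with the largest absolute determinant. By Cramer's rule, every $\phi_S(x)$ is a combination of these with coefficients in $[-1,1]$. The kernels are linear in $\phi_S$, so they satisfy the same relation. They are also nonnegative, which gives the inequality. ∎

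## Appendix B. Proof of Theorem 1

### B.1 Reduction to a Single Log

**Lemma 3 (One log).** Under the hypotheses of Theorem 1, let $S\supseteq S^*$ and $|S|\le2k$. For every $u$ and every policy $\pi$,
$$
\big|\mathbb E[Z_S(\pi)\mid u]-V_u(\pi)\big|\le2e^{-N/400},\qquad \mathbb E[Z_S(\pi)^2\mid u]\le e^\Gamma .
$$

*Proof of Theorem 1.* Fix such a set $S$ and a policy $\pi$. By Lemma 3, the contributions of the logs are i.i.d., with variance at most $e^\Gamma$ and mean within $2e^{-N/400}$ of $V(\pi)$.

Each group has at least $n/(2B)$ logs. By Chebyshev's inequality, its average is within $\sqrt{8Be^\Gamma/n}$ of the mean with probability at least $3/4$. By Hoeffding's inequality, half or more of the groups violate this bound with probability at most $e^{-B/8}$. A union bound now shows that, with probability at least $1-\delta$,
$$
|\overline Z_{S^*\cup S'}(\pi)-V(\pi)|\le\varepsilon_0\qquad\text{for all }|S'|=k\text{ and }\pi\in\Pi .
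$$
Taking $S=S^*$ in (2) gives $\widehat V(\pi)\ge V(\pi)-\varepsilon_0$. Taking $S'=S^*$ gives $\widehat V(\pi)\le V(\pi)+\varepsilon_0$. The regret bound follows. ∎

### B.2 Proof of Lemma 3

**Proof pipeline.** Step 1 passes to an infinite log. Step 2 bounds the weights, and Step 3 bounds the number of windows used. Step 4 analyzes one stage. Step 5 composes the stages and returns to the finite log.

Since $k\le1/\kappa$, we have $p\le3\log(e\tau/\kappa)$ and hence $N\ge666pH$. In particular,
$$
\alpha\le1,\qquad \Gamma\le2100p^2H^2/N\le N/200 . \tag{3}
$$

**Step 1: extending the log.** Condition on $u$ throughout. Extend the log indefinitely by appending independent windows, each distributed as the first window. Reveal the randomness in the order in which it is used: first $x_t$, then $s_t'$, and each coin when it is tossed.

The coins are independent of the log. Therefore, given everything revealed up to and including $x_t$, the state $s_t'$ has law $T_u(\cdot\mid x_t)$. Given everything revealed before a window, its Gram matrix has mean at least $\kappa I$.

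**Step 2: bounding the weights.** Fix $x$ and consider one window. Let $z=D\psi(x)$ and $\Delta=\|D\|_F$ before the update, and let $z_+$ and $\Delta_+$ be their values after it. By definition,
$$
\sum_{t\in\text{window}}w_t(x)\psi(x_t)=\gamma\Sigma z=z-z_+,\qquad \sum_{t\in\text{window}}w_t(x)^2=\frac{\gamma^2}{\tau}z^\top\Sigma z . \tag{4}
$$
Since $0\preceq\gamma\Sigma\preceq I$, we have $(I-\gamma\Sigma)^2\preceq I-\gamma\Sigma$. Thus
$$
\|z_+\|^2\le\|z\|^2-\gamma z^\top\Sigma z,\qquad \Delta_+^2\le\Delta^2-\gamma\operatorname{tr}(D^\top\Sigma D). \tag{5}
$$
Also $z^\top\Sigma z\le\operatorname{tr}(D^\top\Sigma D)$, because $\|\psi(x)\|\le1$. The squared weights of the window therefore sum to at most
$$
\frac\gamma\tau\min\big\{\|z\|^2-\|z_+\|^2,\ \Delta^2-\Delta_+^2\big\}.
$$
We add this bound over a stage in three parts.

- In round $0$, while $\Delta\ge1$, we have $\gamma=\alpha$. The first expression telescopes to at most $\eta$.
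- In the rest of round $0$, we have $\gamma\le\alpha/\Delta$. The second expression is at most $2\eta(\Delta-\Delta_+)$, and these terms sum to at most $2\eta$.
- Round $\ell\ge1$ starts with $\Delta\le2\rho_{\ell-1}$, so it contributes at most $4\rho_{\ell-1}^2$. These terms sum to at most $16\eta/3$.

Hence, on every sample path,
$$
\sum_{t\in\text{stage}}w_t(x)^2\le\tfrac{25}3\eta. \tag{6}
$$

**Step 3: bounding the duration.** Define the *progress* of a window by $\xi=\operatorname{tr}(D^\top\Sigma D)/\Delta^2\in[0,1]$. The matrix $D$ is fixed before the window is read, so $\xi$ has conditional mean at least $\kappa$. By (5), $\Delta_+\le(1-\gamma\xi/2)\Delta$.

Within a round, $\gamma\Delta=g(\Delta)$ for a nondecreasing function $g$. In round $0$, $g(y)$ equals $y$ on $(0,\alpha]$, equals $\alpha$ on $[\alpha,1]$, and equals $\alpha y$ on $[1,\infty)$. In later rounds, $g(y)=y$. In both cases,
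$$
\xi\le\frac{2(\Delta-\Delta_+)}{g(\Delta)}\le\int_{\Delta_+}^{\Delta}\frac{2\,dy}{g(y)} .
$$
We use this for every window of a round except the last, for which we use $\xi\le1$. Since $\alpha/\rho_0\le\sqrt{\tau/\kappa}$, the progress in round $0$ is at most
$$
1+\int_{\rho_0}^{\sqrt m}\frac{2\,dy}{g(y)}\le1+\log\frac\tau\kappa+\frac{2+\log m}{\alpha}\le\log\frac{e\tau}\kappa+\frac p\alpha .
$$
A later round starts with $\Delta\le4\rho_\ell$, so its progress is at most $1+2\log4<4$.

Let $K$ be the number of tails before the $H$-th head in the sequence of coins. We have $Hp/\alpha=N/8$ and $H\log(e\tau/\kappa)\le N/8$. The total progress of all $H$ stages is therefore at most $N/4+4K$.

Let $\xi_j$ be the progress of window $j$, with $\xi_j=1$ once all stages have finished. On $[0,1]$ we have $2^{-\xi}\le1-\xi/2$. Iterated conditioning gives
$$
\mathbb E\,2^{-(\xi_1+\dots+\xi_J)}\le e^{-\kappa J/2}\qquad\text{for every }J. \tag{7}
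$$
Thus $\sum_j\xi_j=\infty$ almost surely. Since $K$ is finite almost surely, all stages finish almost surely.

Let $\mathcal E$ be the event that they need more than $L/\tau$ windows. On $\mathcal E$, either $\sum_{j\le L/\tau}\xi_j\le N/2$ or $K\ge N/16$. Using (7), the identity $\mathbb E(4/3)^K=(3/2)^H$, and $N\ge2000H$, we obtain
$$
\mathbb P(\mathcal E)\le(2/e)^{N/2}+(3/2)^H(3/4)^{N/16}\le2e^{-N/100}. \tag{8}
$$

**Step 4: analyzing one stage.** Condition on everything revealed before the stage. Let $f:\mathcal S\to\mathbb R$ be determined by that information, and put
$$
\|f\|_*=\max_x\big(T_u|f|^p(x)\big)^{1/p}.
$$
Since $S\supseteq S^*$, there is a vector $\beta$ with $T_uf(x)=\beta^\top\psi(x)$ for all $x$. Assumption 2 and Jensen's inequality give
$$
\kappa\|\beta\|^2\le\max_x(\beta^\top\psi(x))^2\le\|f\|_*^2 . \tag{9}
$$

Fix $x$, and track a residual $z$ that starts at $\psi(x)$. After transition $t$, subtract $w_t(x)\psi(x_t)$ from $z$. At a coin toss, double $z$ on tails and set it to zero on heads. By (4), $z=D\psi(x)$ between windows. Define
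$$
X=\sum_{t\text{ read so far in the stage}}w_t(x)f(s_t')+\beta^\top z,
$$
and hold $X$ constant after the stage ends. It starts at $T_uf(x)$ and ends at $\widehat Tf(x)$. Its increments are of two kinds.

- At transition $t$, the increment is $w_t(x)\big(f(s_t')-T_uf(x_t)\big)$. We count $x_t$, and hence $w_t(x)$, as known before this increment. The increment then has conditional mean zero and conditional $L_p$ norm at most $2|w_t(x)|\,\|f\|_*$.
- At the coin ending round $\ell$, the increment is $\pm\beta^\top z$ with equal probabilities. By (9), its size is at most $\rho_\ell\|f\|_*/\sqrt\kappa$.

So $X$ is a martingale. By (6), Lemma 1 applies with $W=(\frac{100}3+\frac43)\eta\|f\|_*^2\le35\eta\|f\|_*^2$. In particular, $X$ is uniformly integrable. Passing to the limit gives, conditionally on the past,
$$
\mathbb E\,\widehat Tf(x)=T_uf(x),\qquad \mathbb E|\widehat Tf(x)|^p\le\big((T_uf(x))^2+35p\eta\|f\|_*^2\big)^{p/2}. \tag{10}
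$$

**Step 5: composing the stages.** Define $\widehat V_h$ by (1) on the extended log, and put $A_h=\max_v\|\widehat V_h(v)\|_p$. Then $A_{H+1}\le1$.

Fix a history $v$ and an action $a$, and let $f=\widehat V_{h+1}(v,a,\cdot)$. Because the stages run in reverse order, $f$ is determined before the stage that produces $\widehat T_h$. The kernel $T_u(\cdot\mid x)$ is a probability distribution, so $\|T_uf(x)\|_p\le A_{h+1}$. By Lemma 2,
$$
\mathbb E\|f\|_*^p\le\sum_{i=1}^m\sum_{s'}T_u(s'\mid x^{(i)})\,\mathbb E|f(s')|^p\le mA_{h+1}^p .
$$
This inequality limits how much an adaptive behavior policy can exploit earlier estimation errors.

Take expectations in (10), apply the triangle inequality in $L_{p/2}$, and average over $a$. This gives
$$
A_h^2\le\big(1+35p\eta\,m^{2/p}\big)A_{h+1}^2 .
$$
Since $m^{2/p}\le e^2$ and $\eta=8pH/(\kappa L)$, we conclude that
$$
\mathbb E\widehat V_1(s_1)^2\le A_1^2\le\exp(35e^2p\eta H)\le e^\Gamma .
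$$
The first identity in (10) and backward induction give $\mathbb E\widehat V_1(s_1)=V_u(\pi)$.

Finally, $Z_S(\pi)=\widehat V_1(s_1)\mathbf 1_{\mathcal E^c}$, so its second moment is at most $e^\Gamma$. By the Cauchy–Schwarz inequality, (8) and (3), its bias is at most $(2e^{\Gamma-N/100})^{1/2}\le2e^{-N/400}$. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Preliminary

**Lemma 4 (Two instances).** Suppose that the regrets of every policy in two instances sum to at least $2\varepsilon$, and that the two laws of the data are within $1/3$ in total variation. Then every algorithm, on one of the instances, has regret at least $\varepsilon$ with probability at least $1/3$.

*Proof.* Let $A$ be the event that the output has regret at least $\varepsilon$ in the first instance. On $A^c$ it has regret at least $\varepsilon$ in the second. Moreover, $\mathbb P_1(A)+\mathbb P_2(A^c)\ge2/3$. ∎

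**Lemma 5 (High-order terms).** Let $r\ge1$ and $Lq\lambda^2\le r/8$. Let $I\subseteq[L]$ contain each index independently with probability $q$. Let $c_A$ be random coefficients with $|c_A|\le\lambda^{|A|}$, and with $c_A=0$ whenever $|A|\le r$. Let $z_1,\dots,z_L$ be independent fair signs, independent of $I$ and the coefficients jointly. Then
$$
\mathbb E\Big|\sum_{A\subseteq I}c_A\prod_{t\in A}z_t\Big|\le e^{-r/2}.
$$

*Proof.* The products of signs are orthonormal. The second moment of the sum is therefore at most
$$
\sum_{j>r}\binom Lj(q\lambda^2)^j\le\sum_{j>r}\Big(\frac{eLq\lambda^2}{j}\Big)^j\le\sum_{j>r}(e/8)^j\le e^{-r}.
$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 6 (A secret-sharing code).** For every $r\ge1$ there are $g_1,\dots,g_{160r}\in\mathbb F_2^{20r}$ with two properties:

1. No sum of at most $r$ of them equals the first basis vector $e_1$.
2. Every $\zeta\neq0$ satisfies $\langle g_i,\zeta\rangle=1$ for at least a quarter of the indices $i$.

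*Proof.* Choose the vectors independently and uniformly. Property 1 fails with probability at most $(160e)^r2^{-20r}$. By Hoeffding's inequality, property 2 fails with probability at most $2^{20r}e^{-20r}$. These bounds sum to less than one. ∎

For $r=0$ we use the single vector $g_1=1$ in $\mathbb F_2$, which also has both properties.

### C.2 Proof of Theorem 2

**Step 1: the environments.** Fix an integer $0\le r\le H/128$ and the corresponding code. Fix $\lambda\in[128r/H,1]$, with $\lambda=1$ if $r=0$.

The confounder is $u=(\theta,y)$, where $\theta$ is a binary vector of the same length as the $g_i$ and $y\in\{\pm1\}$. The states are *blank* (the initial state), *goal*, *fail*, and the pairs $(i,z)$ with $i$ a code index and $z\in\{\pm1\}$.

Let $U$ be the uniform law on these pairs. Let $Q_\theta$ be the law of a *share* $(i,(-1)^{\langle g_i,\theta\rangle})$ with $i$ uniform. Transitions and features depend only on the action, as follows. In the feature column, $e_j$ is a basis vector of $\mathbb R^k$.

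| Action | Next state | Feature |
|---|---|---|
| $1$ | drawn from $(1-\lambda)U+\lambda Q_\theta$ | $e_1/2$ |
| $2$ | drawn from $U$ | $e_2/2$ |
| $3$ (guess $+1$) | goal if $y=+1$, otherwise fail | $e_3/2$ |
| $4$ (guess $-1$) | goal if $y=-1$, otherwise fail | $e_4/2$ |
| $j=5,\dots,k$ | blank | $e_j/2$ |
| probe | a share with probability $\lambda$, otherwise blank | $\big(e_1-(1-\lambda)e_2+(1-\lambda)e_5\big)/2$ |

This is a bilinear MDP: take $\mu$ to be one-hot, and let row $j$ of $M(u)$ be twice the law of action $j$. All features have norm at most one. The return is $1$ if goal is visited before any visit to fail, and $0$ otherwise.

Put $\chi=(-1)^{\theta_1}$ and $\sigma=y\chi$. In instance $b\in\{\pm1\}$, the key $\theta$ is uniform, and $\sigma$ is independent of $\theta$ with mean $b\epsilon$. We choose $\epsilon\in[0,1]$ below.

**Step 2: separating the values.** Policy $\pi_b$ probes for $H-1$ steps, picks a key $\widehat\theta$ consistent with the observed shares, and guesses $b\widehat\chi$, where $\widehat\chi=(-1)^{\widehat\theta_1}$. Let $\Pi=\{\pi_+,\pi_-\}$.

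For $r\ge1$, property 2 shows that some wrong key remains consistent with probability at most
$$
2^{20r}(1-\lambda/4)^{H-1}\le2^{20r}e^{-16r}<1/4 .
$$
For $r=0$, one probe reveals the key. Writing $V_b$ for the value in instance $b$, we get
$$
V_b(\pi_b)=\tfrac12+\tfrac12\,b\,\mathbb E[\sigma]\,\mathbb E[\chi\widehat\chi]\ge\tfrac12+\tfrac\epsilon4 .
$$
Under the equal mixture of the two instances, $y$ is uniform and independent of everything observed before the first guess. Hence $V_+(\pi)+V_-(\pi)\le1$ for every policy $\pi$, and the two regrets of $\pi$ sum to at least $\epsilon/2$. By Lemma 4, regret $\epsilon/4$ is forced whenever the two data laws are within $1/3$.

Let $q=8\kappa$. Let $\omega_0$ be the action distribution that gives probability $q$ to each of $1,\dots,k-1$ and the remaining probability, which is at least $q$, to action $k$.

**Step 3: proof of (a).** Take $r$ as in the statement. Set $\lambda=128r/H$ if $r\ge1$, so that $Lq\lambda^2\le r/8$. The behavior policy draws actions independently from $\omega_0$. Assumption 2 holds because $q/4\ge\kappa$.

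Let $O$ consist of the action sequence and the outcomes $(i_t,z_t)$ of action $1$. A log can be generated from $(O,y)$ without knowing $b$, so it is enough to compare the laws of $(O,y)$. The law of $O$ does not depend on $b$. Given $O$, the sign $y$ has mean $b\epsilon\bar\chi$, where $\bar\chi=\mathbb E[\chi\mid O]$.

Let $I$ be the set of times at which action $1$ is played. Let $\overline{\mathbb E}$ refer to the law of $O$ when the outcomes at these times are drawn from $U$. Relative to that law, the likelihood of $O$ given $\theta$ is
$$
\mathcal L_\theta=\prod_{t\in I}\big(1+\lambda z_t(-1)^{\langle g_{i_t},\theta\rangle}\big).
$$
Averaging over $\theta$ gives
$$
\mathbb E_\theta[\chi\mathcal L_\theta]=\sum_{A\subseteq I}\lambda^{|A|}\,\mathbf 1\Big\{\sum_{t\in A}g_{i_t}=e_1\Big\}\prod_{t\in A}z_t .
$$
By property 1, the terms with $|A|\le r$ vanish. Lemma 5 yields
$$
\mathbb E\bar\chi^2\le\mathbb E|\bar\chi|=\overline{\mathbb E}\,\big|\mathbb E_\theta[\chi\mathcal L_\theta]\big|\le e^{-r/2}.
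$$
For $r=0$ this bound is trivial.

The chi-square divergence of the law of $(O,y)$ from its law at $\epsilon=0$ equals $\epsilon^2\mathbb E\bar\chi^2$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality and the triangle inequality, the two laws of $n$ logs are within $\epsilon\sqrt{2n}\,e^{-r/4}$ in total variation. The choice $\epsilon=\min\{1,\ e^{r/4}/(5\sqrt n)\}$ makes this less than $1/3$ and proves (a).

**Step 4: proof of (b).** Take $\lambda=1$ and $r=\lfloor H/128\rfloor$. A *schedule* $\omega$ assigns one action to each window, to be repeated throughout that window. Let $P_0$ be the law of a schedule whose entries are drawn independently from $\omega_0$. Let $E$ be the set of schedules that play action $1$ in at most $r$ transitions.

In instance $b$, draw $(\sigma,\omega)$ independently of $\theta$, with probabilities
$$
\tfrac12P_0(\omega)\Big(1+\tfrac{b\sigma}2\mathbf 1_E(\omega)\Big).
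$$
Then $\omega$ has law $P_0$, and $\sigma$ has mean $b\epsilon$ with $\epsilon=P_0(E)/2$. The behavior policy knows $u$, and hence $\sigma$. It samples the schedule window by window from its conditional law given $\sigma$.

This conditional law has a density with respect to $P_0$ whose largest and smallest values differ by a factor of at most $2$. Given $u$ and the earlier windows, each of the actions $1,\dots,k$ therefore has probability at least $q/2$. Assumption 2 holds because $q/8=\kappa$.

We now compare the two laws of a log given $\omega$.

- If $\omega\notin E$, then $\sigma$ is uniform in both instances, so the laws agree.
- If $\omega\in E$, the log contains at most $r$ shares. By property 1, $e_1$ is outside the span of their code vectors, so $\chi$ is uniform and independent of these shares. The same holds for $y=\sigma\chi$, for either value of $\sigma$. Again the laws agree.

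The logs are thus identically distributed, and regret $P_0(E)/8$ is forced. Markov's inequality gives
$$
P_0(E)\ge1-\frac{qL}{r+1}\ge1-\frac{1024\,\kappa L}{H}.
$$
Since $q\le1/5$, we also have $P_0(E)\ge(1-q)^{L/\tau}\ge e^{-10N}$. This proves (b). ∎

### C.3 Proof of Theorem 3

**Step 1: two confounder distributions.** Put $\lambda=9r^2/H$. The hypotheses give $2/H\le\lambda\le1$ and $9\kappa L\lambda^2\le r/8$. We use two classical facts.

- *Markov's polynomial inequality.* A polynomial of degree at most $r$, bounded in absolute value by $A$ on an interval of length $\lambda$, has derivative at most $2Ar^2/\lambda$ in absolute value there.
- *Moment duality* (see [23]). Suppose that a continuous function on a compact interval has uniform distance at least $a$ from all polynomials of degree at most $r$. Then there are two probability measures on the interval with equal moments up to order $r$ whose integrals of the function differ by at least $2a$.

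Suppose that a polynomial $P$ of degree at most $r$ were within $1/4$ of $(1-u)^H$ on $[0,\lambda]$. Then $|P-\frac12|\le\frac34$, so $|P'|\le H/6$ and $P(0)-P(2/H)\le1/3$. But $P(0)-P(2/H)\ge\frac12-e^{-2}>\frac13$, a contradiction.

By moment duality, there are distributions $\nu_\pm$ on $[0,\lambda]$ with equal moments up to order $r$ such that $F_\pm=\mathbb E_{\nu_\pm}(1-u)^H$ satisfy $F_+-F_-\ge1/2$. Put $c=(F_++F_-)/2$.

**Step 2: the environments.** The states are blank (the initial state), goal and fail. The return is $0$ if fail is visited before any visit to goal, and $1$ otherwise. The actions are as follows.

| Action | Next state | Feature |
|---|---|---|
| $1$ | fail with probability $(1+u)/2$, otherwise blank | $e_1/3$ |
| $2$ | fail | $e_2/3$ |
| $3$ | goal with probability $c$, otherwise fail | $e_3/3$ |
| probe | fail with probability $u$, otherwise blank | $(2e_1-e_2)/3$ |

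The kernels are linear in the features. The two instances use $u\sim\nu_+$ and $u\sim\nu_-$. The class $\Pi$ contains "always probe", with value $F_\pm$, and "always play $3$", with value $c$.

A policy sees only blank states until its return is decided, so it is equivalent to a mixture of fixed action sequences. A sequence containing action $3$ has value at most $c$. Any other sequence has value at most $F_\pm$. The two values of any policy therefore sum to at most $2c$. The best values in $\Pi$ are $F_+\ge c+1/4$ and $c$, so the two regrets sum to at least $1/4$.

**Step 3: comparing the logs.** The behavior policy independently plays actions $1$, $2$ and $3$ with probabilities $9\kappa$, $9\kappa$ and $1-18\kappa$. This satisfies Assumption 2.

Let $I$ be the set of times at which action $1$ is played. For $t\in I$, let $z_t=+1$ if the outcome is fail and $z_t=-1$ otherwise. Relative to $u=0$, a log has likelihood $\prod_{t\in I}(1+uz_t)$. The difference of the two mixture likelihoods is
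$$
\sum_{A\subseteq I}\big(\mathbb E_{\nu_+}u^{|A|}-\mathbb E_{\nu_-}u^{|A|}\big)\prod_{t\in A}z_t .
$$
By Lemma 5 with $q=9\kappa$, the two laws of one log are within $\frac12e^{-r/2}$ in total variation. For $n\le\frac23e^{r/2}$ logs, they are within $1/3$. Lemma 4 completes the proof. ∎
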